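# Tracking Commitment for Thermal Networks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

*Abstract*—A building that sells frequency regulation must commit in advance to a set of power references. Existing methods certify such sets by solving programs that grow with the model and the horizon, without an a priori bound on the capability left unused. This paper proves such bounds for linear, time-invariant, reciprocal thermal networks started at rest. The power limits are symmetric, and the actuated nodes of each building share one symmetric comfort band and one efficiency. The bounds do not depend on the number of zones, the topology or the time constants. First, over $N$ steps, every such network is causally equivalent, within a factor $3+\eta$ for any fixed $\eta>0$, to a model with $O(\log N\log\log N)$ states and no state constraints. Models of this type need order $\log N$ states in the worst case. Second, for references limited only in peak power and in net energy over every window (a whole number of steps at peak), an explicit linear policy attains $2/9$ of the best exact-tracking bid with full foresight. Third, for arbitrary reference sets, the worst-case ratio between the exact-tracking bid with foresight and the causal bid with relative tolerance $\epsilon\le 1/2$ is of order $\min\{\log N,\log(1/\epsilon)\}$. Linear policies attain this order, and nonlinear policies cannot improve it.

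*Index Terms*—tracking commitment, thermal networks, virtual battery, model reduction, affine policies, price of causality, demand response

## I. INTRODUCTION

Hierarchical control relies on each subsystem telling the layer above what it is able to do. In frequency regulation, a provider announces a set of power trajectories and must then follow whichever one the grid operator reveals. For a building, this set is hard to determine. Zones exchange heat with each other and with walls, the time constants range from minutes to days, and every zone has its own temperature and power constraints.

Bitlislioğlu, Gorecki and Jones [1], building on [2], formulate this task as *robust tracking commitment*. They optimize a reference set together with an affine policy, and apply the method to a building that offers a battery-type set. The result is always safe, but three questions remain. The first is how far the certified bid is from the true optimum, since [1] leaves the evaluation of nonlinear policies to future work. The second is how to treat long commitments, as the computation in [1] becomes prohibitive beyond 66 hourly steps for three zones. The third is whether a large building admits a small description that preserves its capability. This paper answers all three, up to explicit factors, for thermal networks.

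Related robust formulations are given in [3], [4]. The authors of [3] verify by enumeration that affine policies are optimal in one building example for horizons of up to eight steps. Optimality of affine policies is proved in [5] for scalar systems with interval uncertainty, which excludes both coupled zones and time-correlated references.

A second line of work replaces the load by a virtual battery. In [6], uncoupled first-order loads are enclosed between two batteries whose gap depends on the heterogeneity of the loads. Battery parameters are fitted to detailed load models in [7], and aggregation methods for coupled multi-zone buildings are developed in [8], [9]. To our knowledge, none of these works gives an approximation factor that holds uniformly over coupled networks.

The cost of not knowing the future reference is called the *price of causality* in [10], where it is bounded instance by instance through linear programming and computed in special cases. The authors of [11] identify trade-offs that causality imposes on deferrable loads. Neither work treats heat exchange between zones and walls.

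The contributions of this paper hold for the networks specified by Assumptions 1 and 2 below.

1. For battery references with an integer duration $h\le N$, one step response determines the optimal exact-tracking bid within a factor $9/2$. The comparison is with all policies, including nonlinear ones with full foresight. The policy that achieves the bound remains valid forever (Theorem 1).
2. For arbitrary reference sets, the same policy loses at most a factor $6+3\ln N$. If the causal policy is allowed a relative error $\epsilon$, the loss is $O(1+\log(1/\epsilon))$. Both orders are optimal among all causal policies, already for two zones (Theorems 2 and 3).
3. The network can be replaced by a model with nearly logarithmically many states and no state constraints. The optimal bid changes by at most a factor $3+\eta$, simultaneously for every reference set, tolerance and nested information structure. Among time-invariant linear models with only convex symmetric input constraints, the order is optimal up to a factor $\log\log N$ (Theorems 4 and 5).

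Several ingredients are known. Steering thermal loads through a shared set-point is proposed in [12]. The modal form of reciprocal relaxation systems is treated in [13]. The last inequality of Lemma 3 sharpens, for such systems, a classical renewal estimate with constant 2 [14]. The reduced model uses the Blaschke product identity behind rational orthonormal bases [15] and the zonotope approximation theorem of [16]. The lower bounds use random instances, as in [17], and a standard random-sign argument from Banach space theory.

Section II states the problem. Section III rewrites the network in terms of set-points. Section IV contains the main results, and Section V applies them to baselines, disturbances and collections of buildings. The longer proofs are in the appendices.

*Notation:* Sequences are indexed from 0 and vanish at negative times. Convolution is $(a*b)_k=\sum_{j=0}^k a_jb_{k-j}$, and the generating function of $a$ is $\sum_k a_kz^k$. The norm $\|\cdot\|_\infty$ is taken over all components and all times $0,\dots,N-1$. The vector of ones is $\mathbf 1$. The symbol $\le$ is entrywise, $\preceq$ is the semidefinite order, and $0^0=1$. A zonotope is a finite Minkowski sum of segments centered at the origin, called its generators.

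## II. PROBLEM FORMULATION

### A. Thermal networks

Consider the system

$$
Mx_k=Kx_{k-1}+u_k,\qquad y_k=\mathbf 1^\top u_k,\qquad x_{-1}=0, \tag{1}
$$

over a horizon $N\ge2$. The vector $x_k\in\mathbb R^n$ holds the node temperatures at the end of step $k$, and $u_k$ holds the powers injected during that step. Both are deviations from a baseline. The output $y_k$ is the total power.

**Assumption 1.** *The matrices $M$ and $K$ are symmetric. The matrix $M$ is positive definite with nonpositive off-diagonal entries, $K$ is positive semidefinite with nonnegative entries, and $K\mathbf 1\le M\mathbf 1$.*

The matrix $M-K$ is then diagonally dominant with a nonnegative diagonal, so $0\preceq K\preceq M$.

Assumption 1 describes resistance-capacitance models $C\dot x=-Lx+u$. Here $C$ is diagonal and positive, and $L$ is a weighted graph Laplacian plus nonnegative diagonal losses. The implicit Euler scheme with any step $\Delta$ gives $M=C/\Delta+L$ and $K=C/\Delta$. The explicit scheme gives $M=C/\Delta$ and $K=C/\Delta-L$, and qualifies when $2\Delta L_{ii}\le C_{ii}$ for all $i$. Massless nodes are allowed as long as $M$ is positive definite.

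**Assumption 2.** *The constraints are*

$$
|u_{k,i}|\le P_i\ \text{ for all } i,\qquad |x_{k,i}|\le1\ \text{ for } i\in\mathcal C, \tag{2}
$$

*where $P\ge0$, $P\ne0$, and $\mathcal C$ contains every node with $P_i>0$.*

Walls have $P_i=0$ and need not be constrained. We write $\mathcal U$ for the set of input sequences that satisfy (2), and $\mathcal Y$ for the set of their outputs. Both sets are compact, convex and symmetric.

**Remark 1.** A collection of buildings is a network with block diagonal $M$ and $K$. Each building may have its own comfort band and its own thermal-to-electric conversion factor, because normalizing them multiplies its blocks by a positive number. The assumptions exclude directed heat transport and actuators on nodes without a temperature bound.

### B. Information structures and optimal bids

A *reference shape* is a set $\mathcal R\subset\mathbb R^N$ with $\sup_{r\in\mathcal R}\|r\|_\infty=1$. As in [1], an information structure $\mathcal I$ specifies the indices $\mathcal I_k$ of the reference samples known at step $k$. It is *nested* if $\mathcal I_k\subseteq\mathcal I_{k+1}$ for all $k$.

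**Definition 1.** *Let $0\le\epsilon<1$. A bid $\lambda\ge0$ is admissible if there is a policy $\pi:\mathcal R\to\mathcal U$ whose $k$th input depends only on $r_{\mathcal I_k}$ and whose output satisfies*

$$
\|y-\lambda r\|_\infty\le\epsilon\lambda\qquad\text{for all } r\in\mathcal R .
$$

*The supremum of the admissible bids is $\lambda_{\mathcal I}(\mathcal R,\epsilon)$.*

We write $\lambda_{\rm c}$ for the causal structure $\mathcal I_k=\{0,\dots,k\}$, and $\lambda_{\rm f}$ for full foresight. Restricting the policy to be causal and linear defines $\lambda_{\rm lin}$. Thus $\lambda_{\rm lin}\le\lambda_{\rm c}\le\lambda_{\rm f}$. A program that optimizes over all causal affine policies, such as that of [1], achieves at least $\lambda_{\rm lin}$ and inherits every lower bound proved for it.

For an integer $h\ge1$, the *battery shape* is

$$
\mathcal B_h=\Big\{r:\ \|r\|_\infty\le1,\ \ \Big|\sum_{j=a}^b r_j\Big|\le h\ \text{ for all } a\le b\Big\}.
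$$

It consists of the power profiles of a battery with unit power, capacity $h$ and unspecified initial charge. The box shape is $\mathcal B_N$.

## III. SET-POINT REPRESENTATION

Assumptions 1 and 2 are in force throughout this section.

### A. Removing the state constraints

Let $D=\frac12\operatorname{diag}(P)$ and $H=M+D$. Attach a proportional thermostat to each actuator, with set-point vector $v_k$:

$$
u_k=D(v_k-x_k),\qquad\text{so that}\qquad x_k=H^{-1}(Kx_{k-1}+Dv_k). \tag{3}
$$

The resulting causal linear map from $v$ to $y$ is denoted by $\Phi$.

**Lemma 1.** *If $\|v\|_\infty\le1$, then (3) produces an input in $\mathcal U$. Conversely, every $u\in\mathcal U$ is produced by set-points with $\|v\|_\infty\le3$ that depend linearly and causally on $u$.*

*Proof.* The matrix $H$ is symmetric and positive definite with nonpositive off-diagonal entries, so $H^{-1}\ge0$ [18]. Since $(K+D)\mathbf 1\le H\mathbf 1$, we have $H^{-1}(K+D)\mathbf 1\le\mathbf 1$. If $\|v\|_\infty\le1$, induction in (3) gives $\|x\|_\infty\le1$, and hence $|u_{k,i}|\le P_i$. For the converse, take $v_{k,i}=x_{k,i}+2u_{k,i}/P_i$ when $P_i>0$, and $v_{k,i}=0$ otherwise. ∎

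### B. Step responses

Solving (3) gives

$$
u_k=Dv_k-\sum_{j=0}^kS_jv_{k-j},\qquad S_j=D(H^{-1}K)^jH^{-1}D .
$$

Each $S_j$ is symmetric and entrywise nonnegative. Let $\mathbf p_k$ be the input produced by the constant set-point $v\equiv\mathbf 1$, and define

$$
\mathbf p_k=D\mathbf 1-\sum_{j=0}^kS_j\mathbf 1,\qquad p_k=\mathbf 1^\top\mathbf p_k,\qquad E_t=\sum_{k=0}^{t-1}p_k .
$$

Thus $E_t$ is the energy absorbed in $t$ steps after all set-points are raised to the edge of the comfort band. In this experiment $x_k\le\mathbf 1$, so $\mathbf p_k\ge0$. By the symmetry of $S_j$, the output $y=\Phi v$ is determined for every $v$ by

$$
\sum_{j=0}^ky_j=\sum_{j=0}^k\mathbf p_j^\top v_{k-j}. \tag{4}
$$

The eigenvalues of $H^{-1/2}KH^{-1/2}$ lie in $[0,1]$. Moreover $S_j\to0$, because $\sum_jS_j\mathbf 1\le D\mathbf 1$. The spectral theorem therefore gives finite expansions

$$
S_j=\sum_{i\ge1}\theta_i^{\,j}\,b_ib_i^\top,\qquad \mathbf p_k=\sum_{i\ge0}\theta_i^{\,k}\,c_i . \tag{5}
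$$

For $i\ge1$ we have $\theta_i\in[0,1)$ and $c_i=\theta_i(1-\theta_i)^{-1}b_ib_i^\top\mathbf 1$. The remaining term has $\theta_0=1$ and $c_0=\lim_k\mathbf p_k\ge0$.

A *relaxation sequence* is a finite nonnegative combination of sequences $(\theta^k)_{k\ge0}$ with $\theta\in[0,1]$. Such a sequence is nonnegative and nonincreasing. By (5), $p$ is a relaxation sequence. The next lemma shows that a single set-point, shared by all zones, can generate any output.

**Lemma 2.** *There is a relaxation sequence $g$ such that, for every $r$, the set-points $v_k=(g*r)_k\mathbf 1$ give $\Phi v=r$. It satisfies $(g*p)_k=1$ for all $k\ge0$.*

*Proof.* For $v_k=\bar v_k\mathbf 1$, equation (3) and the requirement $y_k=r_k$ read

$$
\tilde M\begin{bmatrix}x_k\\ \bar v_k\end{bmatrix}=\tilde K\begin{bmatrix}x_{k-1}\\ \bar v_{k-1}\end{bmatrix}+e_{n+1}r_k,\qquad
\tilde M=\begin{bmatrix}H&-D\mathbf 1\\-\mathbf 1^\top D&\mathbf 1^\top D\mathbf 1\end{bmatrix},\quad
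\tilde K=\begin{bmatrix}K&0\\0&0\end{bmatrix},
$$

where $e_{n+1}$ is the last unit vector. The quadratic form of $\tilde M$ is $x^\top Mx+(\bar v\mathbf 1-x)^\top D(\bar v\mathbf 1-x)$. Hence $\tilde M$ is positive definite and $0\preceq\tilde K\preceq\tilde M$. The solution is $\bar v=g*r$ with

$$
g_k=e_{n+1}^\top(\tilde M^{-1}\tilde K)^k\tilde M^{-1}e_{n+1}.
$$

Diagonalizing $\tilde M^{-1/2}\tilde K\tilde M^{-1/2}$ shows that $g$ is a relaxation sequence. The last claim is (4) with $r$ equal to the unit impulse. ∎

Put $G_t=\sum_{k=0}^{t-1}g_k$.

**Lemma 3.** *For all $k\ge0$,*

$$
g_kp_k\le\frac1{2k+1},\qquad G_{k+1}p_k\le1,\qquad g_kE_{k+1}\le1,\qquad G_kE_k\le\frac{3k}2 .
$$

*Proof.* The Cauchy–Schwarz inequality gives $g_jg_{2k-j}\ge g_k^2$, and likewise for $p$. By the inequality of arithmetic and geometric means,

$$
1=\sum_{j=0}^{2k}\tfrac12\,(g_jp_{2k-j}+g_{2k-j}p_j)\ge(2k+1)g_kp_k .
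$$

The next two bounds follow from $(g*p)_k=1$ and monotonicity. For the last bound, observe that

$$
0\le\sum_{j=0}^k(g_j-g_k)(p_{k-j}-p_k)=1-G_{k+1}p_k-g_kE_{k+1}+(k+1)g_kp_k .
$$

It follows that

$$
G_{k+1}E_{k+1}-G_kE_k=G_{k+1}p_k+g_kE_{k+1}-g_kp_k\le1+kg_kp_k\le\tfrac32 .
$$

Summing over $k$ completes the proof. ∎

### C. Energy over time windows

For a function $\beta:[0,1]\to[-1,1]$, let $\mathbf p^\beta_k=\sum_i\beta(\theta_i)\theta_i^kc_i$. Define $\Phi^\beta$ by (4), with $\mathbf p^\beta$ in place of $\mathbf p$. The choice $\beta\equiv1$ recovers $\Phi$. The following lemma shows that the modes can be reweighted arbitrarily without any loss that depends on $n$.

**Lemma 4.** *Let $\|v\|_\infty\le1$ and $y=\Phi^\beta v$. The sum of the first $t$ samples of $y$ is at most $E_t$ in absolute value. The sum of any $t$ consecutive samples is at most $2E_t$ in absolute value.*

*Proof.* Let $s\in\{-1,1\}^n$. By (5) and the Cauchy–Schwarz inequality,

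$$
s^\top(\mathbf p^\beta_k-\mathbf p^\beta_{k+1})
=\sum_{i\ge1}\beta(\theta_i)\theta_i^{k+1}(s^\top b_i)(b_i^\top\mathbf 1)
\le\big(s^\top S_{k+1}s\big)^{1/2}\big(\mathbf 1^\top S_{k+1}\mathbf 1\big)^{1/2}.
$$

The entries of $S_{k+1}$ are nonnegative, so $s^\top S_{k+1}s\le\mathbf 1^\top S_{k+1}\mathbf 1=p_k-p_{k+1}$. Maximizing over $s$ gives

$$
\|\mathbf p^\beta_k-\mathbf p^\beta_{k+1}\|_1\le p_k-p_{k+1}.
$$

The limit of $\mathbf p^\beta_k$ is $\beta(1)c_0$, whose 1-norm is at most $\lim_kp_k$. Hence also $\|\mathbf p^\beta_k\|_1\le p_k$, and the first claim follows from (4).

The sum of the $t$ samples ending at time $k$ equals $\sum_{j=0}^k(\mathbf p_j^\beta-\mathbf p^\beta_{j-t})^\top v_{k-j}$. Its absolute value is at most $E_t+\sum_{j\ge t}(p_{j-t}-p_j)\le2E_t$. ∎

**Lemma 5.** *Suppose that, for every $t$, the sum of any $t$ consecutive samples of $r$ is at most $d_0+\dots+d_{t-1}$ in absolute value, where $d_j\ge0$. Then $\|g*r\|_\infty\le\sum_{j<N}g_jd_j$. In particular,*

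$$
\|g*\Phi^\beta v\|_\infty\le(2+\ln N)\,\|v\|_\infty . \tag{6}
$$

*Proof.* The vector $(g_0,\dots,g_k)$ is nonnegative and nonincreasing. It is therefore a nonnegative combination of indicator vectors of initial segments. Applying the hypothesis to each segment gives $|(g*r)_k|\le\sum_{j\le k}g_jd_j$.

For (6), let $\|v\|_\infty\le1$ and take $d_j=2p_j$ by Lemma 4. Lemma 3 bounds the sum by $\sum_{j<N}2/(2j+1)$. This is at most $2+\ln N$, since $2/(2j+1)\le\ln(1+1/j)$ for $j\ge1$. ∎

## IV. TRACTABLE COMMITMENTS WITH GUARANTEED SIZE

### A. Battery reference sets

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $m,h$ be integers with $1\le m\le\min\{h,N\}$. Suppose that $\mathcal R\subseteq\mathcal B_h$ contains a sequence whose first $m$ samples all equal $1$, or all equal $-1$. Then*

$$
\frac{2E_h}{3h}\le\frac1{G_h}\le\lambda_{\rm lin}(\mathcal R,0)\le\lambda_{\rm f}(\mathcal R,\epsilon)\le\frac{3E_h}{(1-\epsilon)m}. \tag{7}
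$$

*In particular, for $h\le N$,*

$$
\lambda_{\rm f}(\mathcal B_h,\epsilon)\le\frac{9}{2(1-\epsilon)}\cdot\frac1{G_h}.
$$

*The bid $1/G_h$ is tracked exactly, on every horizon, by the set-points $v_k=(g*r)_k\mathbf 1/G_h$.*

*Proof.* Apply Lemma 5 with $d_j=1$ for $j<h$ and $d_j=0$ otherwise. It gives $\|g*r\|_\infty\le G_h$ for $r\in\mathcal B_h$. By Lemmas 1 and 2, the stated set-points are feasible and produce $y=r/G_h$. The first inequality in (7) is Lemma 3.

Now let $\lambda$ be admissible with foresight. Tracking the distinguished sequence requires an output $y\in\mathcal Y$ with $|\sum_{j<m}y_j|\ge(1-\epsilon)\lambda m$. By Lemmas 1 and 4, the left side is at most $3E_m\le3E_h$. ∎

The optimal exact-tracking bid for $\mathcal B_h$ thus lies between $2/3$ and $3$ times the average power in one step experiment of length $h$. Computing the certified bid takes $h$ steps of a linear recursion and no optimization. The policy does not depend on $N$, so it also supports a commitment of unlimited duration without a terminal set.

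**Remark 2.** With the tolerance $\epsilon=0.1$ used in [1], the factor for $\mathcal B_h$ is 5. The battery set in [1, eq. (60)] has capacity $s_{\max}$ and a specified initial charge $\bar s_0$. It is covered by $h=\lceil s_{\max}\rceil$ and $m=\lfloor\max\{\bar s_0,s_{\max}-\bar s_0\}\rfloor$, provided that $1\le m\le N$. The factor is then $9h/(2(1-\epsilon)m)$.

### B. Arbitrary reference sets

A general reference set can be active on many time scales at once. The shared set-point still works, with a logarithmic loss.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every reference shape $\mathcal R$ and every $0<\epsilon<1$,*

$$
\lambda_{\rm f}(\mathcal R,0)\le(6+3\ln N)\,\lambda_{\rm lin}(\mathcal R,0), \tag{8}
$$

$$
\lambda_{\rm f}(\mathcal R,0)\le\big(21+9\ln(1/\epsilon)\big)\,\lambda_{\rm lin}(\mathcal R,\epsilon). \tag{9}
$$

*Both bounds are achieved by time-invariant policies with one shared set-point.*

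*Proof.* By Lemma 1, every $r\in\mathcal Y$ equals $\Phi v$ for some $v$ with $\|v\|_\infty\le3$. Hence $\|g*r\|_\infty\le6+3\ln N$ by (6). Lemmas 1 and 2 show that a single causal linear policy tracks all of $\mathcal Y/(6+3\ln N)$, which proves (8). Inequality (9) is proved in Appendix A. ∎

The next result shows that the logarithm remains when all causal policies are allowed.

**Theorem 3.** *For every integer $J\ge10$, there is a network satisfying Assumptions 1 and 2, with two actuated zones and $J+2$ walls, that has the following property. Let $N\ge10^{6J+12}$ and $0\le\epsilon\le10^{-6J-12}$, and let $\mathcal R$ be $\mathcal Y$ scaled to unit peak. Then*

$$
\lambda_{\rm f}(\mathcal R,0)\ge\frac J{20}\,\lambda_{\rm c}(\mathcal R,\epsilon).
$$

The proof is in Appendix B. A controller with foresight can heat one zone and cool the other just before a request arrives, without changing the total power. We choose random arrival times for which any causal attempt to do the same has zero expected benefit. The advantage of foresight then accumulates over $J$ time scales.

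**Corollary 1.** *For $N\ge2$ and $0\le\epsilon\le1/2$, the supremum of $\lambda_{\rm f}(\mathcal R,0)/\lambda_{\rm c}(\mathcal R,\epsilon)$ over all reference shapes and all networks satisfying Assumptions 1 and 2 is*

$$
\Theta\big(\min\{\ln N,\ln(1/\epsilon)\}\big),
$$

*with absolute implied constants and $\ln(1/0)=\infty$. The same holds with $\lambda_{\rm lin}$ in place of $\lambda_{\rm c}$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound, use the largest $J$ allowed in Theorem 3. If no $J\ge10$ is allowed, the minimum is bounded by a constant. In that case take $\mathcal R$ proportional to $\mathcal Y$. Comparing peak powers shows that the ratio is at least $1-\epsilon\ge1/2$. ∎

### C. A reduced model for all reference sets

Theorem 3 shows that no causal policy comes within a constant factor of foresight on every network. It is nevertheless possible to reproduce the network's own capability, under any nested information structure, within a constant factor. Consider the model

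$$
\chi_{k,l}=\alpha_l\chi_{k-1,l}+\xi_{k,l},\qquad
y_k=\sum_{l=1}^q(\chi_{k,l}-\chi_{k-1,l}),\qquad
\chi_{-1}=0, \tag{10}
$$

whose only constraint is $\xi_k\in Z$ for a fixed set $Z\subset\mathbb R^q$.

**Theorem 4.** *Let $N\ge2$, $0<\eta\le1$ and $J=\lceil\log_2N\rceil$. There are $q=O(J\log(2J/\eta))$ poles $\alpha_l\in(0,1)$, depending only on $N$ and $\eta$, with the following property. For every network satisfying Assumptions 1 and 2, there is a zonotope $Z\subset\mathbb R^q$ with $O(\eta^{-2}q\log q)$ generators such that:*

*(a) a causal map sends every sequence with $\xi_k\in Z$ to an input $u\in\mathcal U$ with the same output;*

*(b) a causal linear map sends every $u\in\mathcal U$ to a sequence with $\xi_k\in(3+\eta)Z$ and the same output.*

*The implied constants are absolute. Consequently, the optimal bid $\hat\lambda_{\mathcal I}$ of (10) satisfies*

$$
\hat\lambda_{\mathcal I}(\mathcal R,\epsilon)\le\lambda_{\mathcal I}(\mathcal R,\epsilon)\le(3+\eta)\,\hat\lambda_{\mathcal I}(\mathcal R,\epsilon) \tag{11}
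$$

*for every reference shape $\mathcal R$, tolerance $\epsilon$ and nested information structure $\mathcal I$.*

*Proof.* We project every mode onto a fixed family of poles, and cancel the projection error exactly with a small shared set-point.

**Choice of poles.** Put $\delta=\eta/12$ and $\rho=1-2^{-J}$. Let $m$ be the least positive integer with

$$
e\,(1+\pi mJ)(2+\ln N)\,2^{-m}\le\delta . \tag{12}
$$

Then $m=O(\log(2J/\eta))$. Set $q=mJ$. Choose $m$ distinct points in the interior of each interval $[1-2^{-j},1-2^{-j-1}]$, for $j=0,\dots,J-1$. Call these points $\zeta_1,\dots,\zeta_q$, and define

$$
\alpha_l=\zeta_l/\rho,\qquad B(z)=\prod_{l=1}^q\frac{z-\zeta_l}{1-\zeta_lz}.
$$

If $t$ and $\zeta_l$ lie in the same interval, then

$$
|t-\zeta_l|\le\tfrac12\max\{1-t,1-\zeta_l\}\le\tfrac12(1-\zeta_lt).
$$

Every factor of $B$ has modulus at most one on $[0,1]$. Hence $|B|\le2^{-m}$ on $[0,\rho]$, and the function $\beta(\theta)=2^mB(\rho\theta)$ maps $[0,1]$ into $[-1,1]$.

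Hardy's inequality [19] states that a function $\sum_ka_kz^k$ analytic on the closed unit disk has $\sum_k|a_k|/(k+1)$ at most $\pi$ times its mean modulus on the unit circle. The mean modulus of $B'$ is $q$, because $B$ winds monotonically $q$ times around the circle. The Taylor coefficients of $B$ therefore have absolute sum at most $1+\pi q$. Let $B^\rho$ be the coefficient sequence of $B(z/\rho)$. Since $\rho^{-k}\le e$ for $k<N$,

$$
\sum_{k<N}|B^\rho_k|\le e\,(1+\pi q). \tag{13}
$$

**Projection of the modes.** For $t\in[0,\rho]$, consider the polynomial

$$
\prod_l(1-\zeta_lz)-B(t)\prod_l(z-\zeta_l).
$$

It vanishes at $z=1/t$ if $t>0$, and has degree less than $q$ if $t=0$. In both cases it equals $1-tz$ times a polynomial of degree less than $q$. Divide by $(1-tz)\prod_l(1-\zeta_lz)$, expand in partial fractions, and replace $(t,z)$ by $(\rho\theta,z/\rho)$. This gives real numbers $\omega_l(\theta)$ with

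$$
\frac1{1-\theta z}=\sum_{l=1}^q\frac{\omega_l(\theta)}{1-\alpha_lz}+2^{-m}B(z/\rho)\,\frac{\beta(\theta)}{1-\theta z},\qquad\theta\in[0,1]. \tag{14}
$$

Let $F\in\mathbb R^{q\times n}$ have rows $\sum_i\omega_l(\theta_i)c_i^\top$. Let $\hat\Phi v$ be the output of (10) for the input $\xi_k=Fv_k$. By (4) and (5), the transfer function of $\Phi$ is $(1-z)\sum_ic_i^\top/(1-\theta_iz)$. Equation (14) thus yields

$$
\Phi v=\hat\Phi v+2^{-m}B^\rho*\Phi^\beta v .
$$

**Cancellation of the error.** Define the causal linear operator

$$
(Wv)_k=2^{-m}\,(B^\rho*g*\Phi^\beta v)_k\,\mathbf 1 .
$$

Lemma 2 gives $\Phi Wv=2^{-m}B^\rho*\Phi^\beta v$. Together with (6), (12) and (13), this shows that

$$
\hat\Phi=\Phi\,(I-W),\qquad\|Wv\|_\infty\le\delta\|v\|_\infty . \tag{15}
$$

By the Neumann series, $(I-W)^{-1}$ is causal and has norm at most $1/(1-\delta)$.

**The two maps.** Put $Z_0=(1+\delta)^{-1}F[-1,1]^n$. By Talagrand's theorem [16], for any zonotope $Z_0\subset\mathbb R^q$ there is a zonotope $Z$ with $O(\delta^{-2}q\log q)$ generators such that $Z\subseteq Z_0\subseteq(1+\delta)Z$.

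For (a), given $\xi_k\in Z$, select by a fixed rule a vector $v_k$ with $Fv_k=\xi_k$ and $\|v_k\|_\infty\le1/(1+\delta)$. The set-points $(I-W)v$ have norm at most one. They are feasible by Lemma 1 and give the correct output by (15).

For (b), let $v$ be the set-points that Lemma 1 assigns to $u$, and put $\xi_k=F\big((I-W)^{-1}v\big)_k$. The outputs agree by (15), and

$$
\xi_k\in\frac{3(1+\delta)^2}{1-\delta}\,Z\subseteq(3+\eta)Z .
$$

Finally, composing a policy with a causal map preserves a nested information structure. Dividing $\xi$ by $3+\eta$ divides both the bid and the error by that number. This proves (11). ∎

The $n$ states and all the constraints (2) have been replaced by a number of parameters that is polylogarithmic in $N$ for fixed $\eta$. The map in (a) may be nonlinear, so (11) compares the optima over all policies. The number of states cannot be reduced much further.

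**Theorem 5.** *For every $N\ge4$, there is a network satisfying Assumptions 1 and 2 with the following property. Consider any linear time-invariant system with $q$ states, started at rest, whose only constraint is that each input lies in a fixed compact, convex, symmetric set. If its set of outputs $\hat{\mathcal Y}$ satisfies $\hat{\mathcal Y}\subseteq\mathcal Y\subseteq\gamma\hat{\mathcal Y}$, then*

$$
q+1\ge\frac{\lfloor\log_4N\rfloor}{256\,\gamma^2}.
$$

The proof is in Appendix C. The bound allows the reduced dynamics to be tailored to the network.

## V. APPLICATIONS

### A. Baselines and disturbances

In the bidding problem of [1], the provider also chooses a baseline and must withstand uncertain weather. To model this, add a term $w_k$ to the right side of the state equation in (1), with $w$ in a nonempty set $\mathcal W$, and allow any fixed initial state. Constant actuator ranges that are not symmetric, such as those of cooling-only equipment, are centered by moving their midpoints into $w$.

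The provider chooses a baseline $\bar y$ and a policy that is causal in $r$ and has any prescribed information about $w$. It must satisfy (2) and $\|y-\bar y-\lambda r\|_\infty\le\epsilon\lambda$ on $\mathcal R\times\mathcal W$. Let $\lambda_{\rm rob}$ be the supremum of such bids.

We say that the building has *margin* $\mu\in(0,1]$ if some baseline can be followed exactly for all $w\in\mathcal W$, using the prescribed information, with all the limits in (2) multiplied by $1-\mu$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, let $\mathcal R=-\mathcal R$, and suppose that the building has margin $\mu$. Then*

$$
\mu\,\lambda_{\rm c}(\mathcal R,\epsilon)\le\lambda_{\rm rob}\le\lambda_{\rm c}(\mathcal R,\epsilon).
$$

*In particular, the bid $\mu\hat\lambda_{\rm c}$ obtained from (10) is within a factor $(3+\eta)/\mu$ of $\lambda_{\rm rob}$. For $\mathcal R=\mathcal B_h$ with $h\le N$, the bid $\mu/G_h$ is admissible and within a factor $9/(2\mu(1-\epsilon))$ of $\lambda_{\rm rob}$.*

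*Proof.* For the lower bound, add $\mu$ times an admissible policy for (1) to the baseline policy. For the upper bound, let $\pi$ be a robust policy and fix $w\in\mathcal W$. In the policy $r\mapsto\frac12(\pi(r,w)-\pi(-r,w))$, the baseline, disturbance and initial state cancel. This policy is causal and admissible for (1) with the same bid. The remaining claims follow from Theorems 1 and 4. ∎

### B. Collective tracking

The poles in Theorem 4 are the same for all buildings. If building $j$ reports its zonotope $Z^j$, the collection is described by (10) with the Minkowski sum $Z=\sum_jZ^j$. Property (a) holds by splitting each $\xi_k$ among the summands with a fixed rule, and property (b) holds by addition. The number of states and the factor $3+\eta$ are therefore unchanged by any number of aggregation layers, and no layer needs the thermal models of the layer below.

For battery references, Theorem 1 also limits the value of coordination. The energy $E_h$ is additive over buildings, so for $h\le N$ the optimal bid of the collection satisfies

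$$
\lambda_{\rm f}(\mathcal B_h,0)\le\frac3h\sum_jE_h^j\le\frac92\sum_j\frac1{G_h^j}.
$$

Buildings that bid separately and never communicate thus secure at least $2/9$ of what a central controller with full foresight could offer.

## VI. CONCLUSION

For reciprocal thermal networks with comfort bounds at the actuated nodes, tracking capability can be assessed within factors that do not depend on the size of the model. One step response gives the battery bid within a constant. A model of nearly logarithmic order gives every bid within a constant. Foresight is worth at most a logarithmic factor, and this order is attained.

We do not claim that the constants $9/2$ and $3$ are sharp, and the constants in the lower bounds have not been optimized. Networks with directed heat transport, and guarantees under disturbances that do not involve a margin, remain open.

## APPENDIX A
## PROOF OF INEQUALITY (9)

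Put $\lambda=\lambda_{\rm f}(\mathcal R,0)$, which we may assume positive, and let

$$
\gamma=21+9\ln(1/\epsilon),\qquad\kappa=\epsilon\lambda/\gamma .
$$

Since $\mathcal Y$ is closed, $\lambda\mathcal R\subseteq\mathcal Y$.

Append to the network an isolated node with $M_{ii}=2\kappa$, $K_{ii}=0$ and $P_i=4\kappa$. Under (3), this node draws $\kappa$ times its set-point. Mark the quantities of the enlarged network by primes. Then $p'_k=p_k+\kappa$, so $E_t\le E'_t$. Lemma 3 gives $G'_N\le1/\kappa$.

Let $r\in\lambda\mathcal R$ and $\bar v=g'*r$. By Lemma 2, the shared set-point $\bar v$ makes the original network produce $r-\kappa\bar v$. It suffices to prove that $\|\bar v\|_\infty\le\gamma$. Indeed, the set-point $\bar v/\gamma$ is then feasible and tracks $r/\gamma$ with error at most $\kappa=\epsilon\lambda/\gamma$.

By Lemmas 1 and 4, the sum of any $t$ consecutive samples of $r$ is bounded in absolute value by

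$$
\Omega_t=\min\{\lambda t,\,6E_t\}.
$$

This sequence is concave and nondecreasing, and its increments $d_j=\Omega_{j+1}-\Omega_j$ are at most $\lambda$. Lemma 5 gives $\|\bar v\|_\infty\le\sum_{j<N}g'_jd_j$.

Let $m$ be the largest integer in $[0,N]$ with $\lambda G'_m\le9$. The terms with $j<m$ contribute at most 9, so we are done if $m=N$. Otherwise, Lemma 3 gives

$$
6E_{m+1}\le\frac{9(m+1)}{G'_{m+1}}<\lambda(m+1).
$$

As $E_t/t$ is nonincreasing, $\Omega_t=6E_t$ for all $t\ge m+1$. By Lemma 3, the term with $j=m$ is at most $6g'_mE'_{m+1}\le6$. Each later term satisfies

$$
g'_jd_j=6g'_jp_j\le\frac{6g'_j}{G'_{j+1}}\le6\ln\frac{G'_{j+1}}{G'_j}.
$$

Summing, and using $G'_N\le1/\kappa$ and $G'_{m+1}>9/\lambda$, we obtain

$$
\|\bar v\|_\infty\le15+6\ln\frac{\gamma}{9\epsilon}.
$$

With $s=\ln(1/\epsilon)$, the right side is $15+6s+6\ln(7/3+s)$. Since $\ln(7/3+s)\le1+s/2$ for $s\ge0$, it is at most $\gamma$. ∎

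## APPENDIX B
## PROOF OF THEOREM 3

Symbols introduced in this appendix are local to it.

**The network.** Put $A=100^{J+2}$ and $a_j=100^j/A$ for $j=0,\dots,J+1$. There are two massless zones, each with power limit 1 and the comfort bound (2). Wall $j$ has capacitance $a_j^{-1/2}$. It is joined by a conductance $a_j^{1/2}$ to zone 1 if $j$ is even, and to zone 2 if $j$ is odd. There are no other connections. The implicit Euler scheme with unit step satisfies Assumption 1.

Eliminating the walls gives $u^i=\psi^i*x^i$ for the power and temperature of zone $i$. With $s=1-z$, the generating functions of $\psi^1$ and $\psi^2$ are

$$
\Psi_1(s)=\sum_{j\text{ even}}\frac{\sqrt{a_j}\,s}{s+a_j},\qquad
\Psi_2(s)=\sum_{j\text{ odd}}\frac{\sqrt{a_j}\,s}{s+a_j}.
$$

The $j$th summand has step response $\sqrt{a_j}(1+a_j)^{-k-1}$. Therefore

$$
\|\psi^1\|_1+\|\psi^2\|_1\le2\sum_j\sqrt{a_j}\le\tfrac29 .
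$$

Every pair of zone temperature sequences bounded by one is thus feasible, and every $y\in\mathcal Y$ has $\|y\|_\infty\le2/9$.

Let $\psi=\psi^1+\psi^2$. We have $\psi_0\ge10/101$ and $\psi_k\le0$ for $k\ge1$, so the convolution inverse $\psi^{-1}$ is nonnegative. Convolving $\psi^{-1}$ with the step responses of $\psi^1$ and $\psi^2$ gives two nonnegative sequences whose sum is identically one. Consequently $\psi^{-1}_k\le1/\psi_0\le10.1$, and the sequences

$$
\tau=\psi^{-1}*(\psi^1-\psi^2),\qquad\Gamma_k=\sum_{j=0}^{k-1}\tau_j
$$

satisfy $|\Gamma_k|\le1$ and $|\tau_k|\le2$. The total power obeys

$$
\psi^{-1}*y=\frac{x^1+x^2}2+\tau*\frac{x^1-x^2}2 . \tag{16}
$$

**Sign changes.** For $0<s<1$, let $T(s)=(\Psi_1(s)-\Psi_2(s))/(\Psi_1(s)+\Psi_2(s))$. Then

$$
\sum_k\tau_k(1-s)^k=T(s),\qquad\sum_k\Gamma_k(1-s)^k=\frac{1-s}s\,T(s). \tag{17}
$$

At $s=a_l$, wall $j$ contributes $\sqrt{a_l}/(10^{j-l}+10^{l-j})$. The walls with the parity of $l$ contribute at least $\sqrt{a_l}/2$ in total, and the others at most $20\sqrt{a_l}/99$. Hence the values $T(a_l)$ alternate in sign, and

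$$
(1-a_l)\,|T(a_l)|\ge\frac{99}{100}\cdot\frac{59}{139}>\frac25 . \tag{18}
$$

For $l=0,\dots,J$, choose $\mu_l\in(a_l,a_{l+1})$ with $T(\mu_l)=0$.

**Random times.** A geometric variable with parameter $s$ takes the value $k\ge0$ with probability $s(1-s)^k$. By partial fractions, a sum $X$ of independent geometric variables with distinct parameters $s_i\in(0,1)$ has the law

$$
\Pr(X=k)=\sum_is_i(1-s_i)^k\prod_{j\ne i}\frac{s_j(1-s_i)}{s_j-s_i}. \tag{19}
$$

Let $X_0,\dots,X_J$ be independent and geometric with parameters $\mu_0,\dots,\mu_J$. Put

$$
t_l=\sum_{j<l}X_j,\qquad\sigma=t_{J+1},\qquad R_l=\sigma-t_l .
$$

Equations (17) and (19) give

$$
\mathbb E\,\tau_{R_l}=\mathbb E\,\Gamma_{R_l}=0,\qquad l=0,\dots,J. \tag{20}
$$

For $l=1,\dots,J$, let $V_l$ be the minimum of $X_{l-1}$ and a further independent geometric variable. Since $a_l>\mu_{l-1}$, the parameter of that variable can be chosen so that $V_l$ is geometric with parameter $a_l$. The variable $V_l$ is independent of $R_l$, so (17) and (19) give

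$$
\mathbb E\,\Gamma_{R_l+V_l}=(1-a_l)\,T(a_l)\prod_{j=l}^J\frac{\mu_j(1-a_l)}{\mu_j-a_l}. \tag{21}
$$

Every factor in the product is at least one.

Let $\mathcal H_k$ be the information consisting of those times among $t_1,\dots,t_{J+1}$ that are smaller than $k$, together with the corresponding $V_l$. Suppose that exactly $l\le J$ of these times are smaller than $k$. By memorylessness, the conditional law of $\sigma-k$ given $\mathcal H_k$ is then the law of $R_l$. By (20), every bounded sequence $\tilde d$ that is supported on $[0,N)$ and adapted to $(\mathcal H_k)$ satisfies

$$
\mathbb E\,(\tau*\tilde d)_\sigma=\sum_{k<N}\mathbb E\big[\tilde d_k\,1_{\{\sigma\ge k\}}\,\tau_{\sigma-k}\big]=0 . \tag{22}
$$

**The reference.** For $l=1,\dots,J$, let $d^l$ equal $\operatorname{sign}T(a_l)$ on the window $\{t_l-V_l+1,\dots,t_l\}$, and zero elsewhere. The windows are disjoint, because $V_l\le t_l-t_{l-1}$. Define

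$$
d=\sum_ld^l,\qquad f_k=\sum_{l:\,t_l<k}(\tau*d^l)_k,\qquad c=f-\tau*d .
$$

The sequence $f$ is adapted to $(\mathcal H_k)$, and $|f_k|\le2J$. The value $c_k$ is zero outside the windows. Inside a window it equals a single value of $\pm\Gamma$. Thus $|c_k|\le1$ and $|d_k|\le1$.

The temperatures $x^1=(c+d)/2$ and $x^2=(c-d)/2$ are therefore feasible. By (16), they produce

$$
r=\tfrac12\,\psi*f .
$$

Every realization of $r$, restricted to the horizon, belongs to $\mathcal Y$, and $r$ is adapted. Furthermore,

$$
(\tau*d^l)_\sigma=\operatorname{sign}T(a_l)\,(\Gamma_{R_l+V_l}-\Gamma_{R_l}).
$$

Equations (18), (20) and (21) now give

$$
\mathbb E f_\sigma\ge\tfrac25J-1 . \tag{23}
$$

**Failure of causal policies.** Suppose that the bid $\alpha\lambda_{\rm f}(\mathcal R,0)$ is causally admissible with tolerance $\epsilon$. A causal policy then tracks $\alpha\mathcal Y$ with an error $e$ satisfying $\|e\|_\infty\le2\alpha\epsilon/9$. Apply it to $\alpha r$. Let $\tilde c$ and $\tilde d$ be the half sum and half difference of the resulting zone temperatures, extended by zero after the horizon. Both are adapted and bounded by one. On the event $\{\sigma<N\}$, equation (16) gives

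$$
\tfrac\alpha2f_\sigma=\tilde c_\sigma+(\tau*\tilde d)_\sigma+(\psi^{-1}*e)_\sigma
\le1+(\tau*\tilde d)_\sigma+3\alpha\epsilon(\sigma+1).
$$

Let $\delta=\Pr(\sigma\ge N)$. Take expectations over $\{\sigma<N\}$, and use (22), (23), $|f_\sigma|\le2J$ and $|(\tau*\tilde d)_\sigma|\le2N$. We obtain

$$
\tfrac\alpha2\big(\tfrac25J-1-2J\delta\big)\le1+2N\delta+3\alpha\epsilon\,\mathbb E(\sigma+1).
$$

Since $\sum_l1/\mu_l\le2A$ and $\mathbb EX_l^2\le2/\mu_l^2$, we have $\mathbb E(\sigma+1)\le2A$ and $\mathbb E\sigma^2\le8A^2$. The hypotheses of the theorem are $N\ge A^3$ and $\epsilon\le A^{-3}$. Markov's inequality gives $N\delta\le8/A$ and $\delta\le8/A^4$. Hence

$$
\alpha\Big(\frac J5-\frac12-\frac{8J}{A^4}-\frac6{A^2}\Big)\le1+\frac{16}A .
$$

For $J\ge10$, the bracket is at least $J/10$ and the right side is at most 2. Thus $\alpha\le20/J$. ∎

## APPENDIX C
## PROOF OF THEOREM 5

Let $J=\lfloor\log_4N\rfloor$. Take $J$ isolated nodes with $M_{ll}=K_{ll}=2^l$ and $P_l=2^{-l}$, for $l=1,\dots,J$. Node $l$ is an ideal store whose power is bounded by $2^{-l}$ and whose cumulative energy is bounded by $2^l$.

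**Test functionals.** Define

$$
(\Lambda_ly)_k=2^{-l}\sum_{0\le j<4^l}y_{k-j}.
$$

For $y\in\mathcal Y$, use the energy limits of the nodes $i<l$ and the power limits of the others. This gives

$$
\|\Lambda_ly\|_\infty\le2^{-l}\Big(\sum_{i<l}2^{i+1}+4^l\sum_{i\ge l}2^{-i}\Big)\le4 . \tag{24}
$$

Node $l$ can produce the square wave $y^l$ that alternates between $2^{-l}$ and $-2^{-l}$ on blocks of length $4^l$. The sequence $\Lambda_ly^l$ rises linearly to 1 on the first block and then moves linearly between $1$ and $-1$. Its mean absolute value on each complete block is at least $1/2$. Complete blocks cover at least half of the horizon, so the linear functional

$$
\varphi_l(y)=\sum_{k<N}\operatorname{sign}\big((\Lambda_ly^l)_k\big)\,(\Lambda_ly)_k
$$

satisfies $\varphi_l(y^l)\ge N/4$.

Let $s_1,\dots,s_J$ be independent uniform signs. Put $\varphi=\sum_ls_l\varphi_l$ and $y=\sum_ls_ly^l\in\mathcal Y$. Then

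$$
\mathbb E\,\varphi(y)=\sum_l\varphi_l(y^l)\ge JN/4 . \tag{25}
$$

**The reduced system.** Let $\mathcal K$ be the set of its outputs when an admissible input is applied at time 0 and zero afterwards. Such an output is determined linearly by its first sample and the next state. Hence $\mathcal K$ is a compact, convex, symmetric set of dimension $d\le q+1$. With $\mathsf S$ denoting the unit delay,

$$
\hat{\mathcal Y}=\sum_{j<N}\mathsf S^j\mathcal K .
$$

For $a\in\mathcal K$, every signed sum $\sum_j\pm\mathsf S^ja$ belongs to $\mathcal Y$. Apply (24) at time $N-1$, with signs that make all terms nonnegative. This gives $\sum_{k<N}|(\Lambda_la)_k|\le4$, and therefore $|\varphi_l(\mathsf S^ja)|\le4$ for all $j$ and $l$.

By John's theorem [20], there is a centered ellipsoid $\mathcal O$ with $\mathcal O\subseteq\mathcal K\subseteq\sqrt d\,\mathcal O$. The squared support function of $\mathcal O$ is a quadratic form, so cross terms vanish when averaging over the signs. For each $j$,

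$$
\mathbb E\max_{a\in\mathcal K}\varphi(\mathsf S^ja)\le\sqrt d\,\Big(\sum_l\max_{a\in\mathcal O}\varphi_l(\mathsf S^ja)^2\Big)^{1/2}\le4\sqrt{dJ}.
$$

Since $y\in\gamma\hat{\mathcal Y}$, it follows that $\mathbb E\,\varphi(y)\le4\gamma N\sqrt{dJ}$. Comparison with (25) gives $d\ge J/(256\gamma^2)$. ∎

## REFERENCES

[1] A. Bitlislioğlu, T. T. Gorecki, and C. N. Jones, "Robust tracking commitment," *IEEE Transactions on Automatic Control*, vol. 62, no. 9, 2017.

[2] T. T. Gorecki, A. Bitlislioğlu, G. Stathopoulos, and C. N. Jones, "Guaranteeing input tracking for constrained systems: Theory and application to demand response," in *American Control Conf.*, 2015.

[3] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart, and J. Lygeros, "Robust optimal control with adjustable uncertainty sets," *Automatica*, vol. 75, 2017.

[4] E. Vrettos, F. Oldewurtel, and G. Andersson, "Robust energy-constrained frequency reserves from aggregations of commercial buildings," *IEEE Transactions on Power Systems*, vol. 31, no. 6, 2016.

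[5] D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of affine policies in multistage robust optimization," *Mathematics of Operations Research*, vol. 35, no. 2, 2010.

[6] H. Hao, B. M. Sanandaji, K. Poolla, and T. L. Vincent, "Aggregate flexibility of thermostatically controlled loads," *IEEE Transactions on Power Systems*, vol. 30, no. 1, 2015.

[7] J. T. Hughes, A. D. Domínguez-García, and K. Poolla, "Identification of virtual battery models for flexible loads," *IEEE Transactions on Power Systems*, vol. 31, no. 6, 2016.

[8] J. Liu, X. Ai, C. Chen, S. Li, S. Cui, J. Fang, and J. Wen, "Reachable-set decomposition for real-time aggregation of multi-zone HVAC fleets," arXiv:2605.13836, 2026.

[9] J. Liu, H. Jiang, X. Ai, S. Wang, X. Xue, S. Cui, J. Hou, J. Fang, and J. Wen, "Coupling-aware aggregation of multi-zone HVAC loads under uncertainty: A two-level framework," arXiv:2609.03253, 2026.

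[10] S. Li, A. Shetty, K. Poolla, and P. Varaiya, "Optimal resource procurement and the price of causality," arXiv:1906.02907, 2019.

[11] D. Madjidian, M. Roozbehani, and M. A. Dahleh, "Emulating batteries with deferrable energy demand: Fundamental trade-offs and scheduling policies," arXiv:1611.03765, 2016.

[12] D. S. Callaway, "Tapping the energy storage potential in electric loads to deliver load following and regulation, with application to wind energy," *Energy Conversion and Management*, vol. 50, no. 5, 2009.

[13] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *Journal of the Franklin Institute*, vol. 301, no. 6, 1976.

[14] K. B. Erickson, "The strong law of large numbers when the mean is undefined," *Transactions of the American Mathematical Society*, vol. 185, 1973.

[15] B. Ninness and F. Gustafsson, "A unifying construction of orthonormal bases for system identification," *IEEE Transactions on Automatic Control*, vol. 42, no. 4, 1997.

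[16] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proceedings of the American Mathematical Society*, vol. 108, no. 2, 1990.

[17] A. C.-C. Yao, "Probabilistic computations: Toward a unified measure of complexity," in *18th Annual Symposium on Foundations of Computer Science*, 1977.

[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[19] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[20] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948.
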